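\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{mainthm}{Theorem}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\MA}{\operatorname{MA}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\G}{\mathbf G}

\title[Equilibrium sampling at every degree]{Equilibrium sampling is nearly
optimal at every degree on H\"older regular sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Narayan, Jakeman and Zhou proposed drawing the nodes for polynomial least
squares from the pluripotential equilibrium measure, on the basis of an
asymptotic argument. We justify this choice at finite degree on every compact
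$D\subset\R^d$ with a H\"older continuous extremal function. This class
includes Lipschitz domains, domains with polynomial cusps, and some Cantor
sets. Let $N$ be the dimension of the polynomials of degree at most $k$. We
prove that the reproducing kernel of the equilibrium measure is $O(N\log^d k)$
on $D$, and $O(N\log^{d-1}k)$ if $D$ is Lipschitz. Hence $O(N\log^{d+1}N)$,
respectively $O(N\log^dN)$, samples make least squares stable in $L^2$ of that
measure with high probability. For $d\ge2$ none of these exponents can be
lowered. With $O(\log^dN)$ times as many samples and new explicit weights, one
sample set gives, for all probability measures $w$ on $D$ at once, an $L^2_w$
error of at most three times the best uniform error. For $d\ge2$ the best
uniform error cannot be replaced by the best $L^2_w$ error, even for the
uniform weight on a Lipschitz domain. Constants depend on $D$ and $d$. We also
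treat homogeneous exponential weights on convex cones.
\end{abstract}

\maketitle

\section{Introduction and main results}

Suppose that a function $f$ on a compact set $D\subset\R^d$ is to be
approximated from its values at $S$ random points. The approximation is taken
from the space $P_k$ of polynomials of degree at most $k$, of dimension
$N=\binom{k+d}{d}$, and the error is measured in $L^2_w$ for a probability
measure $w$. One would like $S$ to be close to $N$.

Narayan, Jakeman and Zhou \cite{NJZ} proposed to draw the points from the
pluripotential equilibrium measure $\mu$ of $D$ and to solve a weighted
least-squares problem. Their Christoffel Least Squares (CLS) method has an
attractive feature: $\mu$ depends on neither $k$ nor $w$, so expensive
evaluations of $f$ can be reused when either one changes. Their choice rests on
two limit theorems, which say that Christoffel measures and optimal designs
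converge weakly to $\mu$ as $k\to\infty$ \cite{BBW,BBLW}. They point out that
this gives no information at a fixed degree, and they suggest that about
$N\log N$ samples should eventually suffice \cite[\S4.3]{NJZ}. Their error
bound contains the smallest eigenvalue of a Gram matrix and a bias term, neither
of which is bounded there.

The basic quantity behind this question is the kernel diagonal
\[
 K_k(x)=\sum_{n=1}^N\phi_n(x)^2,
\]
where the $\phi_n$ are an orthonormal basis of $P_k$ in $L^2_\mu$. Least squares
with samples from $\mu$ is stable once $S$ exceeds a multiple of
$\max_DK_k\cdot\log N$ \cite{CDL}, and always $\max_DK_k\ge N$. Weak convergence
cannot control this maximum.

Good bounds are known when $\mu$ is explicit, as on the cube, ball and simplex.
On smooth convex domains its boundary behavior is known and matches that of the
Lebesgue kernel \cite{BO}. For general regular sets, the
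classical result of Nguyen Thanh Van and Zeriahi \cite{NZ} gives
$\max_DK_k=e^{o(k)}$. Polynomial bounds for measures with densities on
piecewise smooth sets appear in \cite{MV}. In one variable, Chebyshev sampling
is analyzed in \cite{MMMWZ}, and equilibrium mass is used in \cite{PV} to build
optimal meshes on uniformly perfect sets. Most work after \cite{NJZ} has
replaced $\mu$ by a distribution adapted to both $k$ and $w$. This achieves
$O(N\log N)$ samples \cite{CM,DC}, or $O(N)$ without independence \cite{CD}; see
also \cite{Ad,XN}. As far as we know, it has remained open whether the
equilibrium measure itself achieves a nearly linear sample count on general
domains, even on Lipschitz domains in the plane.

We show that it does, with no convexity assumption and no formula for $\mu$. The
following statement summarizes Theorem \ref{thm:remez}, Corollaries
\ref{cor:stable} and \ref{cor:bounded}, and Theorems \ref{thm:sharp} and
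\ref{thm:l2}.

\begin{mainthm}
Let $D\subset\R^d$ be compact, with a H\"older continuous extremal function. Put
$m=d-1$ if $D$ satisfies an interior cone condition, and $m=d$ otherwise. Draw
$S$ independent samples from $\mu$. There is $C=C(D,d)$ such that the following
hold for all $k\ge2$ and $0<\delta<1$.
\begin{enumerate}
\item[(a)] $\max_DK_k\le CN(\log k)^m$. Unweighted least squares is stable in
$L^2_\mu$ with probability at least $1-\delta$ if
$S\ge CN(\log k)^m\log(N/\delta)$.
\item[(b)] If $S\ge CN(\log k)^{m+d}\log(N/\delta)$, then with probability at
least $1-\delta$ the output $\widehat f$ of Algorithm \ref{alg} satisfies
\[
 \|f-\widehat f\|_{w}\le3\min_{p\in P_k}\max_D|f-p|
\]
simultaneously for all probability measures $w$ on $D$ and all $f\in C(D)$.
\end{enumerate}
For $d\ge2$, neither value of $m$ can be lowered in either assertion of (a).
Moreover, for $d\ge2$ there is a Lipschitz domain on which, for uniform $w$ and
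any $\gamma<1/2$, no method using $Nk^\gamma$ equilibrium samples attains a fixed
multiple of the best $L^2_w$ error with high probability.
\end{mainthm}

So equilibrium sampling is optimal up to logarithms at every degree, while the
rule $S\approx N\log N$ fails on some Lipschitz domains. Part (b) uses
least-squares weights different from those of \cite{NJZ}. We do not know whether
its additional factor $(\log k)^d$ is needed.

The main step is a Remez inequality: a polynomial of degree $k$ exceeds half of
its maximum modulus on a set of equilibrium measure at least
$ck^{-d}(\log k)^{-m}$. We prove it with the comparison principle, in the manner
of Ko\l odziej's capacity estimates \cite{Ko}. The same argument applies with an
external field, and Corollary \ref{cor:unbounded} gives the resulting statement
on unbounded domains.

\section{Setup}

Let $D\subset\R^d$ be closed and let $Q:D\to\R$ be continuous. We consider two
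cases.
\begin{itemize}
\item (\emph{bounded}) $D$ is compact and $Q=0$.
\item (\emph{unbounded}) $D$ is unbounded and $Q(x)-\log|x|\to\infty$ as
$|x|\to\infty$ in $D$.
\end{itemize}
Polynomials have real coefficients, $|\cdot|$ is the Euclidean norm, and
$\|\cdot\|_w$ is the norm of $L^2_w$. Unless stated otherwise, $C$ and $c$ are
positive constants depending only on $d,D,Q$.

\subsection{Equilibrium measures}
Let $\mathcal L$ be the class of plurisubharmonic (psh) functions on $\C^d$ with
$u\le\log^+|z|+O(1)$, and let $\mathcal L^+$ consist of those with
$u=\log^+|z|+O(1)$. We normalize $\MA(u)=(dd^cu)^d$ to have mass one for
$u\in\mathcal L^+$. The extremal function is
\[
 V(z)=\sup\{u(z):u\in\mathcal L,\ u\le Q\text{ on }D\}.
\]
We call $(D,Q)$ \emph{H\"older regular} if $V$ is finite and, for some $H>0$ and
$0<\alpha\le1$,
\begin{equation}\label{eq:holder}
 |V(z)-V(y)|\le H|z-y|^\alpha\qquad(z,y\in\C^d,\ |z-y|\le1).
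\end{equation}
Then $V\in\mathcal L^+$, and the equilibrium measure $\mu=\MA(V)$ is a
probability measure on the compact set $A=\{x\in D:V(x)=Q(x)\}$
\cite[Appendix B]{ST}. In the bounded case $V=0$ on $D$ and $A=D$, and we also
write $V_D$ and $\mu_D$.

Compact subanalytic sets that are the closure of their interior are H\"older
regular \cite{PP}. So are the ternary Cantor set \cite{BV} and its Cartesian
powers. We say that $D$ satisfies the \emph{cone condition} if each of its
points is the vertex of a congruent copy, contained in $D$, of one fixed solid
truncated cone. Closures of bounded Lipschitz domains satisfy it, and so do
closed convex cones with nonempty interior. The next lemma is standard.

\begin{lemma}\label{lem:holder}
Suppose that $D$ has interior points and that, for $x$ in any bounded subset of
$D$,
\begin{equation}\label{eq:criterion}
 V(z)\le Q(x)+C|z-x|^\alpha\qquad(|z-x|\le1).
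\end{equation}
Then $(D,Q)$ is H\"older regular. This applies if $D$ satisfies the cone
condition and $Q$ is locally H\"older continuous.
\end{lemma}

\begin{proof}
Since $D$ contains a cube, $V\le\log^+|z|+C$. Let $u$ be a competitor in the
definition of $V$, and let $|a|\le1$. Then $u(\cdot+a)-C|a|^\alpha\le Q$ on $D$:
use the growth of $Q$ outside a large ball and \eqref{eq:criterion} inside it.
Thus $V(\cdot+a)\le V+C|a|^\alpha$, which is \eqref{eq:holder}.

Under the cone condition, $x$ is a vertex of a parallelepiped in $D$ of fixed
shape and size. Shrink it toward $x$ by a factor $\tau\le1$. On the smaller copy
$u\le Q(x)+C\tau^\beta$, where $\beta$ is a H\"older exponent of $Q$. The
extremal function of a cube is H\"older with exponent $1/2$, so
$u(z)\le Q(x)+C\tau^\beta+C(|z-x|/\tau)^{1/2}$ for $|z-x|\le\tau$. Take
$\tau=|z-x|^{1/2}$.
\end{proof}

From now on $(D,Q)$ is H\"older regular. We put $m=d-1$ in the bounded case with
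the cone condition, and $m=d$ in all other cases.

\subsection{Orthogonal polynomials}
Write $N_k=\dim P_k$ and $N=N_k$. If $p\in P_k$ and
$\max_D|p|e^{-kQ}=1$, then $k^{-1}\log|p|$ is a competitor for $V$. Hence
\begin{equation}\label{eq:bw}
 |p|\le e^{kV}\text{ on }\C^d,\quad\text{with equality at some point of }A.
\end{equation}
Let $\phi_1,\dots,\phi_N$ be an orthonormal basis of $P_k$ for the measure
$e^{-2kV}\mu$, and put
\[
 K_k(x)=e^{-2kV(x)}\sum_{n=1}^N\phi_n(x)^2
 =\max_{0\ne p\in P_k}\frac{p(x)^2e^{-2kV(x)}}{\int p^2e^{-2kV}d\mu},
 \qquad x\in D.
\]
In the bounded case this agrees with the definition in the introduction.

\subsection{Discrete least squares}
Let $z_1,\dots,z_S$ be independent with law $\mu$. Define
\[
 \langle p,q\rangle_{k,S}=\frac1S\sum_{s=1}^Sp(z_s)q(z_s)e^{-2kV(z_s)},\qquad
 \G_k=\big(\langle\phi_i,\phi_j\rangle_{k,S}\big)_{i,j=1}^N .
\]
We call the sample \emph{stable at degree $k$} if
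$\|\G_k-\mathbf I\|\le1/2$ in the spectral norm.

For weights $\omega_s\ge0$, put $\|f\|_\omega^2=\sum_s\omega_sf(z_s)^2$. A
least-squares approximation from a subspace $P\subset P_k$ is a minimizer
$\widehat f\in P$ of $\|f-\widehat f\|_\omega$. By orthogonality,
\begin{equation}\label{eq:proj}
 \|\widehat f-p\|_\omega\le\|f-p\|_\omega\qquad(p\in P).
\end{equation}

\section{Least squares with averaged kernel weights}

CLS weights each sample by the Christoffel function of $w$ at that point. We use
the extremal polynomials of the discrete Christoffel functions to move the mass
of $w$ onto the samples.

Fix an integer $L\ge1$, and suppose that no nonzero element of $P_{Lk}$ vanishes
at all the samples. For $0\le j\le L$, let $\widehat K_j(x,y)$ be the reproducing
kernel of $P_{jk}$ for $\langle\cdot,\cdot\rangle_{jk,S}$. Given a Borel measure
$w$ on $D$ with $\int e^{2kV}dw<\infty$, define
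\begin{equation}\label{eq:weights}
 \pi_s(x)=\frac1{LS}\sum_{j=0}^{L-1}
 \frac{\widehat K_j(x,z_s)^2\,e^{-2jkV(z_s)}}{\widehat K_j(x,x)},\qquad
 \omega_s=e^{-2kV(z_s)}\int_D\pi_s\,e^{2kV}dw .
\end{equation}
The reproducing property gives $\sum_s\pi_s(x)=1$. Each term of $\pi_s$ is a
discrete version of the kernel of Nevai's operator \cite{Ne,BLS}. The passage to
degree $Lk$ is related to the use of powers of a polynomial in the construction
of admissible meshes \cite{BBCL}.

\subsection{Bounded domains}
Here the exponential factors equal one, and $\sum_s\omega_s=w(D)$. One QR
factorization, with the columns ordered by degree, gives all the kernels.

\begin{algo}\label{alg}
The input is $k$, $S$, $w$ and $f$. Put $L=\lceil C_1\log k\rceil$, with $C_1$
as in \eqref{eq:L} below.
\begin{enumerate}
\item Draw $z_1,\dots,z_S$ independently from $\mu$ and evaluate $f$ there.
\item Compute $\widehat K_0,\dots,\widehat K_{L-1}$ and the weights
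\eqref{eq:weights}.
\item Return a minimizer $\widehat f\in P_k$ of $\|f-\widehat f\|_\omega$.
\end{enumerate}
\end{algo}

Only the first step evaluates $f$, and that step does not involve $w$.

\subsection{Unbounded domains}\label{sec:unb}
Let $D$ be a closed convex cone with vertex $0$ and nonempty interior. Let $Q$ be
locally H\"older continuous, positive off the origin, and homogeneous of degree
$t>0$. The target measure has density $w=e^{-2Q}$. This includes the Hermite and
Laguerre weights.

As in \cite{NJZ}, put $a=k^{1/t}$ and evaluate $f$ at the points $az_s$. That is,
apply Algorithm \ref{alg} to the function $f(a\,\cdot)$ and the measure
$a^de^{-2kQ(z)}dz$, and then undo the dilation.

\section{Background}

\subsection{Random Gram matrices}
The matrix Chernoff inequality \cite{Tr}, applied as in \cite{CDL,CM}, gives
\begin{equation}\label{eq:chernoff}
 \Pr\big[\|\G_k-\mathbf I\|>1/2\big]\le2N_k\exp\Big(-\frac S{10M}\Big)
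 \qquad\text{if }K_k\le M\text{ on }A.
\end{equation}

\subsection{Pluripotential theory}
We use the following standard facts; see \cite{BT82,Kl,GZ}.
\begin{enumerate}
\item[(P1)] For $u,v\in\mathcal L^+$, the comparison principle states that
$\int_{\{u<v\}}\MA(v)\le\int_{\{u<v\}}\MA(u)$. For continuous psh functions,
$\MA$ is a local operator, and each term in the binomial expansion of $\MA(u+v)$
is a positive measure.
\item[(P2)] If $D'\subset D$ are compact sets with continuous extremal
functions, then $V_D\le V_{D'}$, and $\mu_D(E)\le\mu_{D'}(E)$ for Borel sets
$E\subset D'$. This is the inequality
$\MA(\max(u,v))\ge1_{\{u\ge v\}}\MA(u)$ with $u=V_D$ and $v=V_{D'}$.
\item[(P3)] The equilibrium measure of a product of such sets is the product of
their equilibrium measures \cite{Bl}.
\item[(P4)] Let $u$ be psh with $0\le u\le b$ on a polydisc with radii $R_i$.
Then the closed concentric polydisc with radii $r_i<R_i$ has $\MA(u)$-measure at
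most $b^d/\prod_i\log(R_i/r_i)$. This is the formula for the relative capacity
of a polydisc.
\item[(P5)] The measure $\MA(\log^+(|z|/r))$ is a probability measure on
$\{|z|=r\}$. The function $g=V_{[-1,1]}$ is nonnegative and H\"older with
exponent $1/2$, and $g(y)=\log2+\int\log|y-y'|\,d\mu_{[-1,1]}(y')$, where
$\mu_{[-1,1]}$ is the arcsine law. If $q$ is a polynomial of degree $n\ge1$ in
one variable, then $q^{-1}([-1,1])$ has extremal function $n^{-1}g\circ q$. For
the unit ball $B\subset\R^d$ \cite{BT86,Kl},
\[
 V_B(z)=\tfrac12\operatorname{arccosh}\Big(|z|^2+\big|\textstyle\sum_iz_i^2-1\big|\Big),
 \qquad d\mu_B=c\,(1-|x|^2)^{-1/2}dx .
\]
\end{enumerate}

\section{Stability and accuracy at finite degree}

\subsection{A Remez inequality for the equilibrium measure}

\begin{theorem}\label{thm:remez}
Let $(D,Q)$ be H\"older regular and let $k\ge2$. Every $p\in P_k$ with
$\max_D|p|e^{-kQ}=1$ satisfies
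\begin{equation}\label{eq:remez}
 \mu\big\{|p|e^{-kV}>1/2\big\}\ge c\,k^{-d}(\log k)^{-m}.
\end{equation}
Consequently there is $C_0=C_0(d,D,Q)$ such that
\begin{equation}\label{eq:kernel}
 \sup_DK_k\le M_k:=C_0\,k^d(\log k)^m .
\end{equation}
\end{theorem}

Fix such a $p$ and write $\Phi=|p|e^{-kV}$, so that $\Phi\le1$ on $\C^d$. The
following lemma turns the Monge--Amp\`ere mass of a small test function into
equilibrium mass.

\begin{lemma}\label{lem:test}
Let $0<\theta\le1/4$. Let $h$ be continuous and psh on $\C^d$, with
\[
 h\le\theta\log^+|z|+O(1)\ \text{ on }\C^d,\qquad
 h-\theta V\le\frac1{4k}\ \text{ on }A.
\]
Put $U=\{\Phi>9/10\}\cap\{h-\theta V>-1/(8k)\}$. Then
$\mu\{\Phi>1/2\}\ge\MA(h)(U)$.
\end{lemma}

\begin{proof}
Define
\[
 u=\max\Big(\frac1k\log|p|,\ V-\frac1k\Big),\qquad v=(1-\theta)u+h+\frac1{4k}.
\]
Both are continuous members of $\mathcal L$, and
\begin{equation}\label{eq:diff}
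 v-V=(1-\theta)(u-V)+(h-\theta V)+\frac1{4k}.
\end{equation}
Let $W=\{V<v\}$. On $U$ we have $u-V>-1/(8k)$, because $9/10>e^{-1/8}$. So
\eqref{eq:diff} gives $U\subset W$. Apply (P1) to $V$ and $\max(v,V-1)$. The
latter function lies in $\mathcal L^+$, exceeds $V$ exactly on the open set $W$,
and equals $v$ there. Therefore
\[
 \mu(W)\ge\MA(v)(W)\ge\MA(h)(U).
\]
At a point of $W\cap A$, \eqref{eq:diff} gives $(1-\theta)(u-V)>-1/(2k)$, and
hence $u-V>-2/(3k)$. At such a point $u=k^{-1}\log|p|$ and
$\Phi>e^{-2/3}>1/2$. Since $\mu$ is carried by $A$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:remez}]
Put $r_0=k^{-1/\alpha}$. Let $q\in P_k$ satisfy $|q|\le e^{kV}$, and let
$y\in\C^d$. By \eqref{eq:holder}, $|q|\le e^He^{kV(y)}$ on the ball of radius
$r_0$ about $y$. For $|z-y|\le r_0$, \eqref{eq:holder} and the Schwarz lemma give
\begin{equation}\label{eq:local}
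 k|V(z)-V(y)|\le H\Big(\frac{|z-y|}{r_0}\Big)^\alpha,\qquad
 |q(z)-q(y)|\le2e^He^{kV(y)}\frac{|z-y|}{r_0}.
\end{equation}
We can therefore fix $r=cr_0\le r_0$, with $c$ independent of $k$ and $p$, so
that
\begin{equation}\label{eq:r}
 |z-y|\le r\quad\Longrightarrow\quad
 |\Phi(z)-\Phi(y)|\le\tfrac1{32},\qquad k|V(z)-V(y)|\le\tfrac1{32}.
\end{equation}
Note that $\log(1/r)\le C\log k$. By \eqref{eq:bw} there is $x\in A$ with
$\Phi(x)=1$.

\smallskip
\emph{The case $m=d$.} Take
\[
 h(z)=\theta\big(V(x)+\log^+(|z-x|/r)\big).
\]
On the compact set $A$ we have $h-\theta V\le C\theta\log k$. So Lemma
\ref{lem:test} applies with $\theta=c/(k\log k)$. The measure $\MA(h)$ has mass
$\theta^d$ on the sphere $|z-x|=r$, and this sphere lies in $U$ by \eqref{eq:r}.
This proves \eqref{eq:remez}.

\smallskip
\emph{The case $m=d-1$.} Now $Q=0$, and $x$ is an endpoint of a segment in $D$ of
a fixed length $\ell$. We use this segment to save one logarithm. Choose
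Cartesian coordinates $z=(z',z_d)$ in which $x=0$ and the segment is
$\{0\}\times[0,\ell]$. We may assume $p(0)=1$. Let $\tau_0$ be the largest number
in $(0,\ell]$ such that $p(0,\tau)\ge15/16$ for $0\le\tau\le\tau_0$. Put
\[
 q=32p-31\quad\text{if }\tau_0<\ell,\qquad
 q=2z_d/\ell-1\quad\text{if }\tau_0=\ell.
\]
In both cases $q\in P_k$ and $|q|\le C$ on $D$, so $|q|\le Ce^{kV}$. Also
$q(0,\cdot)$ maps $[0,\tau_0]$ onto $[-1,1]$. The function $\psi=g\circ q$ is
continuous, psh and nonnegative. It satisfies $\psi/k\in\mathcal L$, and
$\psi\le C$ on $D$.

By (P5), the measure $dd^c\psi(0,\cdot)$ on $\C$ is the arcsine average over
$y\in[-1,1]$ of the zero counting measures of $q(0,\cdot)-y$. It therefore gives
mass at least one to $[0,\tau_0]$. We show that half of this mass persists on
nearby parallel lines.

Choose a smooth $\chi:\C\to[0,1]$ that equals one on $[0,\tau_0]$, is supported
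within distance $r/2$ of that interval, and has $\int|\Delta\chi|\le C/r$. Let
$\varepsilon\le r/2$. For $|\zeta|=\varepsilon$ and
$\tau\in\operatorname{supp}\chi$, \eqref{eq:local}, \eqref{eq:r} and (P5) give
$|\psi(\zeta,\tau)-\psi(0,\tau)|\le C(\varepsilon/r)^{1/2}$. Integrating by parts,
\begin{equation}\label{eq:slice}
 \int_\C\chi\,dd^c\psi(\zeta,\cdot)
 \ge1-\frac Cr\Big(\frac\varepsilon r\Big)^{1/2}\ge\frac12
\end{equation}
if $\varepsilon=cr^3$ with $c$ small. Now put
\[
 \lambda(z)=\log^+(|z'|/\varepsilon),\qquad
 h=\frac{b}{k\log k}\,\lambda+\frac bk\,\psi,\qquad\theta=\frac14 .
\]
On $D$ we have $\lambda\le C\log k$, so Lemma \ref{lem:test} applies when the
constant $b>0$ is small. The set
$X=\{|z'|=\varepsilon\}\times\operatorname{supp}\chi$ lies within distance $r$ of
$\{0\}\times[0,\tau_0]$. By \eqref{eq:r}, on $X$ we have $\Phi\ge29/32$ and
$h-V/4\ge-1/(128k)$. Thus $X\subset U$.

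The current $(dd^c\lambda)^{d-1}$ is the average, over $|\zeta|=\varepsilon$, of
the currents of integration on the lines $\{z'=\zeta\}$. By (P1) and
\eqref{eq:slice},
\[
 \MA(h)(U)\ge\Big(\frac b{k\log k}\Big)^{d-1}\frac bk
 \int_X(dd^c\lambda)^{d-1}\wedge dd^c\psi
 \ge\frac{b^d}{2k^d(\log k)^{d-1}}.
\]
This proves \eqref{eq:remez}. When $d=1$, omit $\lambda$ and take
$X=[0,\tau_0]$.

Finally, \eqref{eq:remez} gives
$\int\Phi^2d\mu\ge\frac c4k^{-d}(\log k)^{-m}$, while $\Phi\le1$ everywhere.
This is \eqref{eq:kernel}.
\end{proof}

\begin{corollary}\label{cor:stable}
If $k\ge2$ and $S\ge10M_k\log(2N/\delta)$, then the event $\Omega$ that the
sample is stable at degree $k$ has probability at least $1-\delta$. In the
bounded case, the unweighted least-squares approximation of $f\in L^2_\mu$
satisfies
\[
 \mathbb E\big[1_\Omega\,\|f-\widehat f\|_\mu^2\big]
 \le\Big(1+\frac{4M_k}S\Big)\min_{p\in P_k}\|f-p\|_\mu^2 .
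\]
\end{corollary}

\begin{proof}
The first claim follows from \eqref{eq:chernoff} and \eqref{eq:kernel}. For the
second we follow \cite{CDL}. Let $e$ be the residual of the orthogonal projection
of $f$ onto $P_k$, and put $y_n=S^{-1}\sum_se(z_s)\phi_n(z_s)$. On $\Omega$,
\[
 \|f-\widehat f\|_\mu^2=\|e\|_\mu^2+|\G_k^{-1}y|^2\le\|e\|_\mu^2+4|y|^2 .
\]
The summands of $y$ are independent and centered, so
$\mathbb E|y|^2=S^{-1}\int K_ke^2d\mu\le M_k\|e\|_\mu^2/S$.
\end{proof}

In the bounded case, (P2) applied to a ball containing $D$ shows that $\mu$
dominates a positive multiple of Lebesgue measure on $D$. So Corollary
\ref{cor:stable} also bounds the $L^2_w$ error whenever $w$ has a bounded density.

\subsection{Arbitrary target measures}

\begin{theorem}\label{thm:universal}
Let $(D,Q)$ be H\"older regular, $k\ge2$, $L\ge1$, and
\[
 S\ge10M_{Lk}\log(2N_{Lk}/\delta),\qquad\rho=(2M_{Lk})^{1/(2L)}.
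\]
With probability at least $1-\delta$,
\begin{equation}\label{eq:pointwise}
 p(x)^2e^{-2kV(x)}\le\rho^2\sum_{s=1}^S\pi_s(x)\,p(z_s)^2e^{-2kV(z_s)}
 \qquad(p\in P_k,\ x\in D).
\end{equation}
On the same event, the following holds for every Borel measure $w$ on $D$ with
$\int e^{2kV}dw<\infty$, every subspace $P\subset P_k$, and every Borel function
$f$. Each least-squares approximation $\widehat f\in P$ with the weights
\eqref{eq:weights} satisfies
\begin{equation}\label{eq:error}
 \|f-\widehat f\|_w\le\|f-p\|_w+\rho\,\|f-p\|_\omega\qquad(p\in P).
\end{equation}
\end{theorem}

\begin{proof}
By Corollary \ref{cor:stable}, the sample is stable at degree $Lk$ with
probability at least $1-\delta$. Assume that it is. Then all the kernels
$\widehat K_j$ exist. Fix $x\in D$ and put
$b_j=\widehat K_j(x,x)e^{-2jkV(x)}>0$. We have $b_0=1$, and stability gives
$b_L\le2K_{Lk}(x)\le2M_{Lk}$.

For $p\in P_k$ and $j<L$, the polynomial $q=p\,\widehat K_j(x,\cdot)$ belongs to
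$P_{(j+1)k}$. Hence
$q(x)^2\le\widehat K_{j+1}(x,x)\langle q,q\rangle_{(j+1)k,S}$. Dividing by
$\widehat K_j(x,x)\widehat K_{j+1}(x,x)$ gives
\[
 \frac{b_j}{b_{j+1}}\,p(x)^2e^{-2kV(x)}
 \le\frac1S\sum_{s=1}^S
 \frac{\widehat K_j(x,z_s)^2e^{-2jkV(z_s)}}{\widehat K_j(x,x)}\,
 p(z_s)^2e^{-2kV(z_s)} .
\]
Average this over $0\le j<L$. By the arithmetic--geometric mean inequality,
\[
 \frac1L\sum_{j=0}^{L-1}\frac{b_j}{b_{j+1}}\ge b_L^{-1/L}\ge\rho^{-2},
\]
and \eqref{eq:pointwise} follows. Integrating it against $e^{2kV}dw$ gives
$\|p\|_w\le\rho\|p\|_\omega$ on $P_k$. Apply this to $\widehat f-p$, and use
\eqref{eq:proj} and the triangle inequality to obtain \eqref{eq:error}.
\end{proof}

Since $M_{Lk}\le C(Lk)^{2d}$, there is a constant $C_1$ such that
\begin{equation}\label{eq:L}
 L=\lceil C_1\log k\rceil\quad\Longrightarrow\quad\rho\le2 .
\end{equation}
For this $L$, the sampling hypothesis of Theorem \ref{thm:universal} follows from
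\begin{equation}\label{eq:count}
 S\ge CN(\log k)^{m+d}\log(N/\delta).
\end{equation}

\subsection{Bounded domains}

\begin{corollary}\label{cor:bounded}
Let $D$ be compact and H\"older regular, let $k\ge2$, and assume
\eqref{eq:count}. With probability at least $1-\delta$, we have
\begin{equation}\label{eq:norming}
 \max_D|p|\le2\max_s|p(z_s)|\qquad(p\in P_k),
\end{equation}
and Algorithm \ref{alg} satisfies
$\|f-\widehat f\|_w\le3\min_{p\in P_k}\max_D|f-p|$ for all probability measures
$w$ on $D$ and all $f\in C(D)$.
\end{corollary}

\begin{proof}
Here $V=0$ on $D$, and $\sum_s\pi_s(x)=\sum_s\omega_s=1$. Apply
\eqref{eq:pointwise} and \eqref{eq:error} with $\rho\le2$.
\end{proof}

\subsection{Unbounded domains}

\begin{corollary}\label{cor:unbounded}
Let $D,Q,w$ and $\widehat f$ be as in Section \ref{sec:unb}, let $k\ge2$, and
assume \eqref{eq:count} with $m=d$. With probability at least $1-\delta$, for all
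$f\in C(D)$ and $p\in P_k$,
\[
 \|f-\widehat f\|_w\le\|f-p\|_w
 +C\,k^{d/(2t)}\max_{k^{1/t}A}\big(\sqrt w\,|f-p|\big).
\]
\end{corollary}

\begin{proof}
The pair $(D,Q)$ is H\"older regular by Lemma \ref{lem:holder}. Since $z_s\in A$,
we have $e^{-2kV(z_s)}=w(az_s)$. Since $V\le Q$ on $D$,
\[
 \sum_s\frac{\omega_s}{w(az_s)}=a^d\int_De^{2k(V-Q)}dz
 \le a^d\int_De^{2(V-Q)}dz=Ck^{d/t}.
\]
Insert this into \eqref{eq:error} and undo the dilation.
\end{proof}

\section{Examples}

We give two constructions that show the limits of equilibrium sampling. In both,
$d\ge2$ and $Q=0$, and $T_n$ is the Chebyshev polynomial of degree $n$.

\subsection{Matrix stability: spikes and islands}

\begin{theorem}\label{thm:sharp}
Let $d\ge2$ and $m\in\{d-1,d\}$, and put $\Theta_k=N(\log k)^m/(\log\log k)^d$.
There is a compact H\"older regular set $D\subset\R^d$, which for $m=d-1$ is the
closure of a Lipschitz domain, such that each of the following holds along some
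sequence $k\to\infty$.
\begin{enumerate}
\item[(i)] $\max_DK_k\ge c\,\Theta_k$. If $S\le c\,\Theta_k\log k$, then
$\lambda_{\min}(\G_k)\to0$ in probability.
\item[(ii)] The bound \eqref{eq:remez} is attained up to a constant factor. If
$S\le cN(\log k)^{m+1}$, then \eqref{eq:norming} fails with probability tending
to one.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The set.} Take increasing integers $k_j\ge2^{4j+12}$, with $k_1$ large, and
put $\eta_j=(4d\log\log k_j/k_j)^2$. On a fixed great circle of $\partial B$, let
generation $j$ consist of the points $\xi$ with angles $2^{-j}+ik_j^{-1/2}$,
where $1\le i\le k_j^{1/4}$. For such a point, with $\eta=\eta_j$, define
\[
 E_\xi=\begin{cases}
 \{\tau\zeta:\zeta\in\partial B,\ 1<\tau\le1+\eta-|\zeta-\xi|\},&m=d-1,\\
 \{x\in\R^d:|x-(1+\eta-\eta^2)\xi|\le\eta^2\},&m=d.
 \end{cases}
\]
We call these sets spikes and islands, respectively. Each lies within distance
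$\eta$ of $\xi$ and contains $(1+\eta)\xi$. Let $D$ be the union of $B$ and all
the $E_\xi$. It is compact.

With spikes, $D$ is star-shaped with a positive Lipschitz radial function, so it
is the closure of a Lipschitz domain. With islands, we check
\eqref{eq:criterion}. For $x\in B$ use $V\le V_B\le C\dist(\cdot,B)^{1/2}$. For
$x\in E_\xi$ put $\tau=|z-x|\le1$. If $\tau\ge\eta^4$, comparison with $B$ gives
$V(z)\le C(\tau+\eta)^{1/2}\le C\tau^{1/8}$. If $\tau<\eta^4$, comparison with
$E_\xi$ gives $V(z)\le C(\tau/\eta^2)^{1/2}\le C\tau^{1/4}$.

Fix a generation $j$, one of its points $\xi$, and write $k=k_j$, $\eta=\eta_j$.
Any other point $\xi'$, of generation $j'$, makes an angle with $\xi$ between
$\max(k^{-1/2},k_{j'}^{-1/2})$ and $1$. Since $\eta_{j'}\le1/(12k_{j'})$,
\begin{equation}\label{eq:sep}
 0\le x\cdot\xi\le1-\frac1{4k}\qquad(x\in E_{\xi'},\ \xi'\ne\xi).
\end{equation}
In particular, the sets $E_\xi$ are disjoint.

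\smallskip
\emph{The mass of $E_\xi$.} Rotate so that $\xi$ is the last coordinate vector.
By (P5), $V\le V_B\le C\sqrt\eta$ on the polydisc with center $\xi$ and radii
$(\sqrt\eta,\dots,\sqrt\eta,2\eta)$. For a spike, apply (P4) with all inner radii
equal to $\eta$. For an island, apply (P4) about its center, with outer radii
$\eta$ and inner radii $\eta^2$. In both cases
\begin{equation}\label{eq:beta}
 \mu(E_\xi)\le\beta:=C\eta^{d/2}(\log k)^{-m}.
\end{equation}
Suppose that $S\le(\log k)/(16\beta)$. Each set of this generation contains no
sample with probability at least $e^{-2\beta S}\ge k^{-1/8}$. These events are
pairwise negatively correlated. So the number of empty sets has mean at least
$k^{1/8}/2$ and variance at most its mean. With probability tending to one, some
$E_\xi$ of this generation is empty.

\smallskip
\emph{The polynomials.} Let
\[
 J_n(y)=\frac{1-T_n(y)}{n^2(1-y)},\qquad p_\xi(x)=J_n(x\cdot\xi)^d .
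\]
On $[-1,1]$ we have $0\le J_n(y)\le\min\{1,2/(n^2(1-y))\}$. On $[1,\infty)$ the
function $J_n$ increases, and
$J_n(\cosh\tau)=\sinh^2(n\tau/2)/(n\sinh(\tau/2))^2$. Hence
$J_n(1+\eta)\ge e^{n\sqrt\eta/2}$ once $n\sqrt\eta$ exceeds an absolute constant.
By \eqref{eq:sep}, $0\le p_\xi\le1$ on $D\setminus E_\xi$, and the maximum of
$|p_\xi|$ on $D$ is $J_n(1+\eta)^d$.

For (ii), take $n=\lceil C/\sqrt\eta\rceil$, with $C$ so large that this maximum
is at least $3$, and use the degree $k'=dn$. Then $p_\xi$ exceeds half its
maximum only on $E_\xi$, and it violates \eqref{eq:norming} if $E_\xi$ is empty.
Since $\beta$ is comparable to $k'^{-d}(\log k')^{-m}$, this proves (ii).

For (i), take $n=\lfloor k/d\rfloor$. Then $\max_Dp_\xi\ge(\log k)^d$. By
\eqref{eq:sep}, $p_\xi^2\le Ck^{-2d}$ on every other $E_{\xi'}$. On $B$ we have
$\mu\le\mu_B$ by (P2), and under $\mu_B$ the angle $\arccos(x\cdot\xi)$ has
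density proportional to $\sin^{d-1}$. Therefore
\begin{equation}\label{eq:tail}
 \int_{D\setminus E_\xi}p_\xi^2\,d\mu
 \le Ck^{-2d}+C\int_0^\pi\min\{1,(n\tau)^{-4d}\}\,\tau^{d-1}d\tau\le Ck^{-d}.
\end{equation}
It follows that
$\max_DK_k\ge(\beta+Ck^{-d}(\log k)^{-2d})^{-1}\ge c\,\Theta_k$.

Finally, condition on which samples fall in which sets of this generation, and
let $E_\xi$ be the first empty one. The samples outside these sets have law $\mu$
conditioned on the complement of their union, and that complement has measure at
least $1/2$. By \eqref{eq:tail} and the bound on the other $E_{\xi'}$, the
conditional mean of $S^{-1}\sum_sp_\xi(z_s)^2$ is at most $Ck^{-d}$. On the other
hand, \eqref{eq:kernel} gives
\[
 \int p_\xi^2\,d\mu\ge(\log k)^{2d}/M_k\ge ck^{-d}(\log k)^d .
\]
So the conditional mean of $\lambda_{\min}(\G_k)$ is at most $C(\log k)^{-d}$.
Since $1/\beta$ is comparable to $\Theta_k$, this proves (i).
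\end{proof}

\subsection{Least-squares accuracy: a domain with teeth}
The next example shows that the uniform norm in Corollary \ref{cor:bounded}
cannot be replaced by the $L^2_w$ norm, whatever weights are used. In a row of
narrow teeth, one wider tooth can carry nearly all of the local volume but very
little of the local equilibrium mass.

\begin{theorem}\label{thm:l2}
For each $d\ge2$ there are a bounded Lipschitz domain with closure $D$ and
degrees $k_j\to\infty$ with the following property. Let $w$ be the uniform
probability measure on $D$, let $\gamma<1/2$, and let $j$ be large. For any
method, possibly randomized, that computes $\widehat f$ from the values of $f$ at
$S\le N_{k_j}k_j^\gamma$ independent equilibrium samples, there is a bounded
Borel function $f$ such that
\[
 \Pr\Big[\|f-\widehat f\|_w\ge j\min_{p\in P_{k_j}}\|f-p\|_w>0\Big]\ge\frac13 .
\]
\end{theorem}

\begin{proof}
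\emph{The domain.} Let $D_0\subset\R^2$ be the closed convex hull of $(-1,0)$,
$(0,-1)$ and the points $(\cos(1/j),\sin(1/j))$, $j\ge1$. For $j\ge2$, let $I_j$
be the side between the angles $1/j$ and $1/(j+1)$. For a given $j$, use
Cartesian coordinates $(x,y)$ centered at the midpoint of $I_j$, with
$D_0\subset\{y\le0\}$. Choose $b>0$ so that $[-2b,2b]\times[-b,0]$ lies in $D_0$
and its top edge avoids the endpoints of $I_j$.

For a large integer $k=k_j$, put
\[
 \eta=\frac{(\log k)^4}{k^2},\qquad
 n=\Big\lfloor\frac{k^{3/2}}{(\log k)^3}\Big\rfloor,\qquad
 F_0=\{x\in\R:|T_n(x/b)|\le1/k\},
\]
and $F=F_0\cup[-1/n,1/n]$. Attach to $I_j$ the teeth
$D_j=\{0\le y\le\eta-\dist(x,F)\}$. If $k_j$ is large, $D_j$ lies on the inner
side of the line through every other $I_i$. The set
$D_*=D_0\cup\bigcup_{j\ge2}D_j$ is the closure of a Lipschitz domain, because the
teeth have slope at most one relative to sides whose directions converge. Let
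$D=D_*\times[-1,1]^{d-2}$ and
\[
 E_*=[-1/n,1/n]\times[0,\eta],\qquad
 E=E_*\times\Big[-\frac{\log k}k,\frac{\log k}k\Big]^{d-2}.
\]
In the next two steps $j$ is fixed and $k\to\infty$. Constants may depend on $b$,
but not on the teeth attached to the other sides.

\smallskip
\emph{The set $E$ has little equilibrium mass.} For complex $|z|\le2/n$ we have
$|T_n(z/b)|\le C$. So (P5) gives
$V_F(z)\le n^{-1}g(kT_n(z/b))\le C(\log k)/n$ there. By (P4) in one variable,
$\mu_F([-1/n,1/n])\le C(\log k)/n$. Now
\[
 E\subset F\times[-b,\eta]\times[-1,1]^{d-2}\subset D,
\]
so (P2) and (P3) yield
\begin{equation}\label{eq:smallmass}
 \mu(E)\le C\,\frac{\log k}n\,\sqrt\eta\,\Big(\frac{\log k}k\Big)^{d-2}
 \le Ck^{-d-1/2}(\log k)^{d+4}.
\end{equation}

\smallskip
\emph{A polynomial concentrates on $E$.} Take an odd integer
$l\in[k/(2d),k/d]$, and put
\[
 p_1(x)=\frac{4T_l(x/4)}{lx},\qquad p_2(y)=T_l(1+y/2),\qquad
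 p=p_1(x)p_2(y)\prod_{i=3}^dp_1(x_i).
\]
Then $p\in P_k$. On $[-4,4]$ we have $|p_1(x)|\le\min\{1,4/(l|x|)\}$, and
$|p_1|\ge1/2$ on $[-1/l,1/l]$. Also $|p_2|\le1$ on $[-4,0]$, while
$Y:=\int_0^\eta p_2^2\ge\exp(c(\log k)^2)$.

The integral of $p_1^2p_2^2$ over $E_*$ is at least $Y/(2n)$. Its integral over
$D_*\cap\{y\le0\}$ is bounded. The rest of $D_*$ lies in $D_j$. In $|x|\le b/2$,
the set $F_0$ consists of intervals of length at most $\eta$, spaced at least
$c/n$ apart. The integral of $p_1^2$ over their $\eta$-neighborhood is at most
$C\eta n/k$. The two sloping sides of the wide tooth add at most $2\eta$, and the
region $|x|\ge b/2$ adds at most $Ck^{-2}$. Thus
\[
 \int_{D_*\setminus E_*}p_1^2p_2^2
 \le C+CY\big(\eta n/k+\eta+k^{-2}\big)=o(Y/n).
\]
In each remaining variable, $\int_{-1}^1p_1^2\ge c/k$, and the part with
$|x_i|>(\log k)/k$ is at most $C/(k\log k)$. Hence
$\|p1_{D\setminus E}\|_w=o(\|p1_E\|_w)$.

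\smallskip
\emph{Conclusion.} Choose each $k_j$ so large that
\[
 \|p1_{D\setminus E}\|_w\le\frac1j\|p1_E\|_w,\qquad
 \mu(E)\le k^{-d-1/2}(\log k)^{d+5}.
\]
The functions $f_\pm=\pm p1_E$ have positive distance at most $\|f_+\|_w/j$ from
$P_k$. As $j\to\infty$ we have $S\mu(E)\to0$, so with probability tending to one
both functions vanish at every sample. On that event the method, run with the
same internal randomness, returns the same $\widehat f$ for both. Its error is
then at least $\|f_+\|_w$ for one of them. So for one fixed sign this happens
with probability at least $1/3$.
\end{proof}

\section{Conclusion}

On every compact H\"older regular set, the equilibrium measure gives a sample
count within logarithmic factors of $N$ at every degree. With the weights
\eqref{eq:weights}, the same samples serve all target probability measures, with
an error controlled by the best uniform approximation. For $d\ge2$ the
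logarithmic exponents for stability in $L^2_\mu$ are sharp, and a general
guarantee in terms of the best $L^2_w$ error is impossible at these sample counts.

One gap remains. For the inequality \eqref{eq:norming} and $d\ge2$, the worst-case
sample count lies between the orders $N(\log N)^{m+1}$ and $N(\log N)^{m+d+1}$. We
have also assumed that samples from $\mu$ are available, and have not studied the
cost of generating them or the growth of the constants with $d$.

\begin{thebibliography}{99}
\bibitem{Ad} B. Adcock, Optimal sampling for least-squares approximation,
arXiv:2409.02342.
\bibitem{BT82} E. Bedford and B. A. Taylor, A new capacity for plurisubharmonic
functions, \emph{Acta Math.} 149 (1982).
\bibitem{BT86} E. Bedford and B. A. Taylor, The complex equilibrium measure of a
symmetric convex set in $\R^n$, \emph{Trans. Amer. Math. Soc.} 294 (1986).
\bibitem{BBW} R. Berman, S. Boucksom and D. Witt Nystr\"om, Fekete points and
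convergence towards equilibrium measures on complex manifolds, \emph{Acta Math.}
207 (2011).
\bibitem{BO} R. Berman and J. Ortega-Cerd\`a, Sampling of real multivariate
polynomials and pluripotential theory, \emph{Amer. J. Math.} 140 (2018).
\bibitem{BV} L. Bia\l as and A. Volberg, Markov's property of the Cantor ternary
set, \emph{Studia Math.} 104 (1993).
\bibitem{Bl} Z. B\l ocki, Equilibrium measure of a product subset of $\C^n$,
\emph{Proc. Amer. Math. Soc.} 128 (2000).
\bibitem{BBCL} T. Bloom, L. Bos, J.-P. Calvi and N. Levenberg, Polynomial
interpolation and approximation in $\C^d$, \emph{Ann. Polon. Math.} 106 (2012).
\bibitem{BBLW} T. Bloom, L. Bos, N. Levenberg and S. Waldron, On the convergence
of optimal measures, \emph{Constr. Approx.} 32 (2010).
\bibitem{BLS} J. Breuer, Y. Last and B. Simon, The Nevai condition,
\emph{Constr. Approx.} 32 (2010).
\bibitem{CD} A. Chkifa and M. Dolbeault, Randomized least-squares with minimal
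oversampling and interpolation in general spaces, arXiv:2306.07435.
\bibitem{CDL} A. Cohen, M. Davenport and D. Leviatan, On the stability and
accuracy of least squares approximations, \emph{Found. Comput. Math.} 13 (2013).
\bibitem{CM} A. Cohen and G. Migliorati, Optimal weighted least-squares methods,
\emph{SMAI J. Comput. Math.} 3 (2017).
\bibitem{DC} M. Dolbeault and A. Cohen, Optimal sampling and Christoffel
functions on general domains, \emph{Constr. Approx.} 56 (2022).
\bibitem{GZ} V. Guedj and A. Zeriahi, \emph{Degenerate Complex Monge--Amp\`ere
Equations}, European Mathematical Society, 2017.
\bibitem{Kl} M. Klimek, \emph{Pluripotential Theory}, Oxford University Press,
1991.
\bibitem{Ko} S. Ko\l odziej, The complex Monge--Amp\`ere equation, \emph{Acta
Math.} 180 (1998).
\bibitem{MV} G. Marinescu and D.-V. Vu, Bergman kernel functions associated to
measures supported on totally real submanifolds, \emph{J. Reine Angew. Math.}
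(2024).
\bibitem{MMMWZ} R. Meyer, C. Musco, C. Musco, D. Woodruff and S. Zhou,
Near-linear sample complexity for $L_p$ polynomial regression, \emph{Proc. SODA}
(2023).
\bibitem{NJZ} A. Narayan, J. D. Jakeman and T. Zhou, A Christoffel function
weighted least squares algorithm for collocation approximations, \emph{Math.
Comp.} 86 (2017); arXiv:1412.4305.
\bibitem{Ne} P. Nevai, Orthogonal polynomials, \emph{Mem. Amer. Math. Soc.} 18
(1979), no. 213.
\bibitem{NZ} Nguyen Thanh Van and A. Zeriahi, Familles de polyn\^omes presque
partout born\'ees, \emph{Bull. Sci. Math.} 107 (1983).
\bibitem{PP} W. Paw\l ucki and W. Ple\'sniak, Markov's inequality and $C^\infty$
functions on sets with polynomial cusps, \emph{Math. Ann.} 275 (1986).
\bibitem{PV} D. Pinasco and M. V. Venuti, Optimal polynomial meshes beyond
geometric boundary regularity via Green sublevels, arXiv:2608.27618.
\bibitem{ST} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External
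Fields}, Springer, 1997. Appendix B by T. Bloom.
\bibitem{Tr} J. A. Tropp, User-friendly tail bounds for sums of random matrices,
\emph{Found. Comput. Math.} 12 (2012).
\bibitem{XN} Y. Xu and A. Narayan, Randomized weakly admissible meshes,
\emph{J. Approx. Theory} 285 (2023).
\end{thebibliography}

\end{document}
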